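# Partial least squares prediction in high-dimensional multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive convergence rates for NIPALS and SIMPLS predictions when the numbers of predictors and responses may both diverge with the sample size $n$. We assume a predictor envelope of fixed dimension, independent predictor noise, and bounded fourth moments, including that of the norm of the response. For SIMPLS with several responses, the envelope eigenvalues must also have a common order. The rate depends on a collinearity index $\xi$, a noise-to-signal ratio $\phi$ and a noise term $\psi$. If $\xi\phi$, $\xi\psi$ and a related sampling term tend to zero, the squared error is $O_p(n^{-1}+\xi\phi^2+\psi)$. For nondegenerate normal regressions with comparable envelope eigenvalues and smaller noise eigenvalues, this order is exact up to $n^{-1}+\phi^2$. With two responses, the condition $\xi\phi\to0$ cannot be dropped. With one response, we sharpen both bounds of Cook and Forzani (2019) whenever they yield consistency, under the signal normalization implicit in their work. When $\phi+\psi\to0$, choosing the number of components on a holdout sample gives a rate free of $\xi$.

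*Key words and phrases.* Abundant regressions, envelopes, NIPALS, ridge path, SIMPLS.

## 1. Introduction

Partial least squares (PLS) regression compresses $p$ predictors into a few linear combinations, chosen with the help of the response, and then applies least squares. It is often used to predict several responses at once, usually through the NIPALS [12, 17] or SIMPLS [8] algorithm. Helland [11] described its population structure for one response. Cook, Helland and Su [7] identified its target as the predictor envelope.

Chun and Keleş [4] showed that PLS can be inconsistent unless $p/n\to0$. Cook and Forzani found that it can nevertheless predict at the root-$n$ rate when information accumulates across predictors, first with one component [5] and then with $d$ components [6]. For normal data and one response, the two main theorems of [6] bound the squared prediction error by

$$
O_p\Big\{\frac{\rho^2}{n}+\frac{\rho}{n}\Big(\frac\kappa\eta\Big)^{2d}\Big\}
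\qquad\text{and}\qquad
O_p\Big(\frac{\rho^2}{n}+\frac{\rho\kappa}{n\eta}\Big).
\tag{1.1}
$$

Here $\eta$ and $\kappa$ measure the signal and noise in the predictors, and $\rho$ measures collinearity in the Krylov basis. The second bound requires a trace condition on the noise. The same article leaves multivariate responses, nonnormal data and unknown $d$ as open directions.

Subsequent work includes a limiting distribution for one component [2], nonasymptotic bounds for fixed designs [3], and rates under covariate shift [15]. The last two retain conditions on the Krylov Gram matrix. Hucker, Reiß and Stark [13] compare the single-response PLS path with gradient flow and ridge regression. Léger and Chatelain [14] study the singular vectors of a large cross-covariance matrix. We know of no counterpart of (1.1) for the iterated algorithms with several responses.

The obstacle is that each step then selects a singular vector of a residual covariance matrix. Singular values may be tied, so the sample algorithm need not follow any one population sequence. There is also no longer a scalar residual polynomial with a minimizing property. We avoid comparing the sample and population sequences. Instead we show that a small residual covariance would place the whole population ridge path close to the current PLS subspace. This cannot happen while that subspace has dimension less than $d$.

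Sections 2–4 describe the algorithms, the loss and the governing quantities. Section 5 contains four theorems. Theorem 1 gives the multivariate rate without normality or singular value gaps. Theorem 2 gives a matching lower bound for a class of normal regressions. Theorem 3 replaces the term $\rho^2/n$ in (1.1) by $1/n$ and reduces the last term of the second bound. Theorem 4 treats unknown $d$. Limitations are collected in Section 6, and proofs are in the Appendix.

## 2. PLS review

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^r$. Their distribution, $p$ and $r$ may depend on $n$. Put

$$
\Sigma=\operatorname{var}(X)>0,\quad \sigma=\operatorname{cov}(X,Y)\ne0,\quad \beta=\Sigma^{-1}\sigma,\quad \epsilon=Y-EY-\beta^T(X-EX).
$$

The envelope $\mathcal H$ is the smallest $\Sigma$-invariant subspace containing the columns of $\beta$. Let $d=\dim\mathcal H<p$, and let $(H,H_0)$ be an orthogonal matrix with $\operatorname{span}(H)=\mathcal H$. Then

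$$
\Sigma=H\Sigma_HH^T+H_0\Sigma_0H_0^T .
$$

The matrices $\mathbf X$ and $\mathbf Y$ have rows $n^{-1/2}(X_i-\bar X)^T$ and $n^{-1/2}(Y_i-\bar Y)^T$. Thus $\hat\Sigma=\mathbf X^T\mathbf X$ and $\hat\sigma=\mathbf X^T\mathbf Y$. We write $\hat\Sigma_0=H_0^T\hat\Sigma H_0$ and $\mathbf E=\mathbf Y-\mathbf X\beta$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

The two algorithms can be stated together. Take $J=I$ for NIPALS and $J=\hat\Sigma$ for SIMPLS. Fix $\gamma\in(0,1]$ and start from $\mathcal W_0=\{0\}$. For $k=0,1,\dots$:

1. Find the $p\times r$ matrix $x_k$ with columns in $\mathcal W_k$ for which the columns of $S_k=\hat\sigma-\hat\Sigma x_k$ are orthogonal to $J\mathcal W_k$.
2. Choose a unit vector $v_{k+1}\in\mathbb R^r$ with $\|S_kv_{k+1}\|\ge\gamma\|S_k\|$.
3. Set $w_{k+1}=S_kv_{k+1}$ and $\mathcal W_{k+1}=\mathcal W_k+\operatorname{span}(w_{k+1})$.

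The estimator $\hat\beta_k$ minimizes $\|\mathbf Y-\mathbf Xx\|_F$ over matrices $x$ with columns in $\mathcal W_k$. If $S_k=0$, all later estimators equal $\hat\beta_k$.

The standard algorithms have $\gamma=1$, and ties may be broken in any way. Allowing $\gamma<1$, as in weak greedy approximation [16], covers inexact singular vectors. It also covers any rescaling of the responses whose condition number is at most $1/\gamma$. When $r=1$, both algorithms give $\mathcal W_k=\operatorname{span}(\hat\sigma,\dots,\hat\Sigma^{k-1}\hat\sigma)$, and we treat them as NIPALS.

## 3. Objective

At a new predictor $X_N$, the error due to estimating $\beta$ is $D_N=(\hat\beta_k-\beta)^T(X_N-EX)$. Its conditional mean squared norm is

$$
V_k^2=\|\Sigma^{1/2}(\hat\beta_k-\beta)\|_F^2 .
$$

Hence $\|D_N\|=O_p(V_k)$. We seek the order of $V_d$ as $n\to\infty$. For positive sequences, $a\asymp_p b$ means that $a/b$ and $b/a$ are both $O_p(1)$.

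## 4. Overarching considerations

The propositions of this section assume the conditions listed in Section 4.4.

**4.1. Signal and noise in $X$.** Let $\eta=\operatorname{tr}\Sigma_H$, $\kappa=\operatorname{tr}\Sigma_0$, and let $\lambda$ be the smallest eigenvalue of $\Sigma_H$. For a scale $\ell>0$, define

$$
\phi_\ell=\frac{\kappa}{n\ell},\qquad \omega_\ell=\frac{\operatorname{tr}\Sigma_0^2}{n\ell^2}.
$$

Let $\psi_\ell$ be any deterministic sequence such that

$$
\frac1n\sum_{j\in\{2,2d\}}\ell^{-j}\operatorname{tr}\big(\Sigma_0^j+\hat\Sigma_0^j\big)=O_p(\psi_\ell).
$$

We omit the subscript when $\ell=\lambda$.

**Proposition 1.** *The following choices are valid.*

(i) *In general, $\psi_\ell=\phi_\ell^2+\omega_\ell+n^{d-1}(\phi_\ell^2+\omega_\ell)^d$. In particular, one may take $\psi_\ell=\{(\kappa/\ell)^2+(\kappa/\ell)^{2d}\}/n$.*

(ii) *If $X$ is normal, $\psi_\ell=\phi_\ell^2+\phi_\ell^{2d}+\omega_\ell+\operatorname{tr}(\Sigma_0^{2d})/(n\ell^{2d})$.*

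**4.2. Width of the ridge path.** The population ridge coefficients $\beta(t)=(\Sigma+tI)^{-1}\sigma$ have columns in $\mathcal H$. Define

$$
s=\min_{u\in\mathcal H,\ \|u\|=1}\ \sup_{0<t\le\eta}\ t\,\|\beta(t)^Tu\|,
\qquad
\xi=\frac{\lambda}{s^2}.
$$

So $s$ is the width of the scaled ridge path in its thinnest direction. It does not depend on the algorithm.

Let $G=(\sigma,\Sigma\sigma/\eta,\dots,\Sigma^{d-1}\sigma/\eta^{d-1})$, whose columns span $\mathcal H$. For $r=1$, the index $\rho$ of [6] is the trace of the inverse of the correlation matrix of $G^TX$.

**Proposition 2.** *For unit vectors $u\in\mathcal H$,*

$$
\sup_{0<t\le\eta}t\|\beta(t)^Tu\|\ge c\|G^Tu\|,
$$

*where $c>0$ depends only on $d$. The reverse inequality holds up to a constant if $\eta=O(\lambda)$. Moreover, $s>0$ and $\xi$ is bounded away from zero. If $r=1$ and $\|\sigma\|^2\asymp\eta$, then $\lambda_{\min}(G^T\Sigma G)\asymp\eta^2/\rho$. If also $\eta=O(\lambda)$, then $\xi\asymp\rho$.*

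**4.3. Compound symmetry.** The index $\xi$ can be much smaller than $\rho$. In the example of [6, Section 4.6.3], $\Sigma_H$ has eigenvalues of orders $p$ and $1$. Suppose the corresponding coordinates of $\sigma$ have orders $\sqrt p$ and $1$. Then $\rho\asymp p^2$, and (1.1) requires $n\gg p^4$.

The coordinates of $t\beta(t)$ have orders $(p^{-1/2},1)$ at $t=1$ and $(p^{1/2},1)$ at $t=\eta$. The matrix with these two columns has smallest singular value of order $1$, so $\xi\asymp1$. Theorem 1 below gives $V_2^2=O_p(p/n)$ as soon as $p/n\to0$.

**4.4. Standing conditions.** We assume throughout:

- **C1.** $H_0^TX$ is independent of $(Y,H^TX)$.
- **C2.** For a constant $C_0$, $E\|Y-EY\|^4\le C_0$ and $E\{a^T(X-EX)\}^4\le C_0(a^T\Sigma a)^2$ for all $a$.
- **C3.** The dimension $d$ is fixed.
- **C4.** If the algorithm is SIMPLS and $r>1$, then $\eta=O(\lambda)$.

C1 and C2 hold for normal data with $\operatorname{tr}\operatorname{var}(Y)$ bounded, and hence in the setting of [6]. The error $\epsilon$ need not be independent of $H^TX$.

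## 5. Asymptotic results

**5.1. Orders of $V_d$.** Our main result covers both algorithms and any number of responses.

**Theorem 1.** *Assume C1–C4 and*

$$
\xi\Big(\phi+\psi+\frac{\eta}{n\lambda}\Big)\to0 .
\tag{5.1}
$$

*Then*

$$
V_d^2=O_p\big(n^{-1}+\xi\phi^2+\psi\big).
$$

*In particular,*

I. *If $\kappa+\eta=O(\lambda)$ and $\xi=o(n)$, then $V_d=O_p(n^{-1/2})$.*

II. *If $X$ is normal, $\eta+\|\Sigma_0\|=O(\lambda)$ and $\xi(\phi+n^{-1})\to0$, then $V_d^2=O_p(n^{-1}+\xi\phi^2+\omega)$.*

The two cases follow from Proposition 1 and, for II, the bound $\omega\le\phi\|\Sigma_0\|/\lambda$.

Case I describes abundant regressions. For $r=1$, (1.1) gives the root-$n$ rate there only when $\rho$ is bounded, and consistency only when $\rho=o(\sqrt n)$. Under the normalization in Proposition 2, the root-$n$ rate in fact persists for all $\rho=o(n)$.

**5.2. Lower bounds.** The terms in case II are not artifacts of the proof.

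**Theorem 2.** *Assume C1–C4. Let $(X,Y)$ be normal, with $\eta=O(\lambda)$ and $\|\Sigma_0\|=o(\lambda)$. Suppose that $\|\Sigma^{1/2}\beta\|$ and $\lambda_{\min}\{\operatorname{var}(\epsilon)\}$ are bounded away from zero. If $\xi(\phi+n^{-1})\to0$, then*

$$
V_d^2+n^{-1}+\phi^2\ \asymp_p\ n^{-1}+\xi\phi^2+\omega .
$$

*The term $\phi^2$ on the left may be deleted if $\xi\to\infty$ or $\phi^2=O(n^{-1})$.*

The term $n^{-1}$ on the left is the order of the error from estimating the intercept, which $V_d$ omits.

Since the rate involves $\xi\phi^2$, one might hope to weaken $\xi\phi\to0$ to $\xi\phi^2\to0$. With two responses this fails.

**Proposition 3.** *Let $p=n+2$, $\phi=n^{-1/4}$ and $X\sim N\{0,\operatorname{diag}(I_2,\phi I_n)\}$. Let*

$$
Y=(X_1+\epsilon_1,\ bX_2+\epsilon_2)^T,
$$

*where $X_1,X_2$ are the first two coordinates of $X$, and $\epsilon_1,\epsilon_2$ are centered normal, independent of each other and of $X$, with variances $1$ and $1/4$. Suppose $\phi^2\ll b^2\ll\phi$. Then $d=2$, $\xi\asymp b^{-2}$ and $\xi(n^{-1}+\phi^2+\psi)\to0$, with $\psi$ as in Proposition 1(ii). Yet $1/V_2=O_p(1)$ for both algorithms with $\gamma=1$.*

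Here $\xi\phi$ may diverge arbitrarily slowly. The second component returns to the first response, whose signal is already exhausted, and fits its error. Ahn and Bae [1] reported related harm from surplus components in single-response forecasting.

**5.3. A single response.** When $r=1$, the condition $\xi\phi\to0$ is not needed. The next result also completes the comparison with (1.1) when the eigenvalues of $\Sigma_H$ have different orders.

**Theorem 3.** *Assume C1–C3, $r=1$ and $\|\sigma\|^2\asymp\eta$. If $\rho(n^{-1}+\psi_\eta)\to0$, then*

$$
V_d^2=O_p(n^{-1}+\rho\psi_\eta).
$$

*In particular, suppose $\eta=O(\kappa)$.*

I. *If $\rho(\kappa/\eta)^{2d}/n\to0$, then $V_d^2=O_p\{n^{-1}+\rho(\kappa/\eta)^{2d}/n\}$.*

II. *If $X$ is normal, $\eta\ge1$, $\operatorname{tr}(\Sigma_0^2+\Sigma_0^{2d})=O(\kappa)$ and $\rho\phi_\eta\to0$, then $V_d^2=O_p\{n^{-1}+\rho\phi_\eta(\phi_\eta+\eta^{-1})\}$.*

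Whenever a bound in (1.1) tends to zero under the hypotheses of [6], the corresponding case applies. The term $\rho^2/n$ becomes $1/n$. The first bound no longer needs normality. In the second, $\rho\phi_\eta$ gains the factor $\phi_\eta+\eta^{-1}$. For $d=1$, terms of this sharper form appear in [5].

We regard $\|\sigma\|^2\asymp\eta$ as part of the setting of [6], where $\sigma$ is scaled by $\eta^{1/2}$ in Section 4.3. Some such condition is necessary. Take normal data with

$$
p=n^2,\quad \Sigma_H=\operatorname{diag}(p,1),\quad \Sigma_0=I/2,\quad H^T\sigma=(p^{-1/2},1)^T .
$$

Then $\rho\asymp1$ and $\kappa\asymp\eta$. Write $\hat\beta_2=\mathbf X^T\alpha$ with $\alpha$ centered. The nonzero eigenvalues of $\mathbf X\mathbf X^T$ are at least of order $p/n$, and $\|\mathbf X\hat\beta_2\|\le\|\mathbf Y\|$, so $\|\alpha\|=O_p(n/p)$. The second coordinate of $H^T\hat\beta_2$ therefore tends to $0$, although its target is $1$.

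**5.4. Unknown dimension.** Fix $\bar k\ge d$. Let $\hat k$ minimize $\|\mathbf Y'-\mathbf X'\hat\beta_k\|_F$ over $0\le k\le\bar k$, where $(\mathbf X',\mathbf Y')$ is formed from an independent sample of size $n$.

**Theorem 4.** *Assume C1–C4 and $\phi+\psi\to0$. Then, with no condition on $\xi$,*

$$
V_{\hat k}^2=O_p(n^{-1}+\phi+\psi).
$$

*In particular, $V_{\hat k}=O_p(n^{-1/2})$ whenever $\kappa=O(\lambda)$.*

Thus the holdout choice is consistent in Proposition 3, where using the true dimension is not.

## 6. Discussion

The results have four limitations. First, $d$ is fixed, and the constants depend on it. Second, we do not know whether multivariate SIMPLS needs C4. Third, Theorem 2 does not address large noise eigenvalues, and it does not establish the term $\phi^2$ when $\xi$ is bounded. Fourth, $r$ may diverge only with the total variance of $Y$ kept bounded. Since PLS is equivariant under a common rescaling of the responses, this means that the loss and the ridge width are measured relative to that total variance.

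## Appendix: Proofs

Rescaling $X$ by a scalar changes neither $V_k$ nor $\xi$, $\rho$, $\phi$, $\omega$. We use this freely. By C2 and Minkowski's inequality, for every matrix $M$,

$$
E\|M^T(X-EX)\|^4\le C_0(\operatorname{tr}M^T\Sigma M)^2 .
\tag{A.1}
$$

Also, $\|\Sigma^{1/2}\beta\|_F$ and $E\|\epsilon\|^4$ are bounded.

### A.1. Proofs of Propositions 1 and 2

*Proposition 1.* The matrix $\hat\Sigma_0$ is dominated by the sample second moment matrix about the true mean. With (A.1), this gives

$$
E\operatorname{tr}\hat\Sigma_0^2\le\operatorname{tr}\Sigma_0^2+C_0\kappa^2/n .
$$

Part (i) follows from $\operatorname{tr}M^{2d}\le(\operatorname{tr}M^2)^d$ for $M\ge0$ and from $\operatorname{tr}\Sigma_0^2\le\kappa^2$.

For (ii) we use the Chevet–Gordon inequality [10, Proposition 10.1]. If $L$ has $n$ rows and independent standard normal entries, and $M\ge0$, then

$$
E\|LM^{1/2}\|\le(n\|M\|)^{1/2}+(\operatorname{tr}M)^{1/2}.
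\tag{A.2}
$$

Fix $j$ and put $h=\max\{\kappa/n,(\operatorname{tr}\Sigma_0^j/n)^{1/j}\}$. Split $\Sigma_0=\Sigma'+\Sigma''$ spectrally, with $\Sigma'$ carrying the eigenvalues above $h$. Then $\Sigma'$ has rank at most $n$, so $L$ has norm $O_p(\sqrt n)$ on its range. Hence

$$
\operatorname{tr}(L\Sigma'L^T/n)^j=O_p(\operatorname{tr}\Sigma_0^j)=O_p(nh^j).
$$

By (A.2), the $n\times n$ matrix $L\Sigma''L^T/n$ has norm $O_p(h)$. Centering does not increase Schatten norms, so their triangle inequality yields $\operatorname{tr}\hat\Sigma_0^j=O_p(nh^j)$. ∎

*Proposition 2.* Take $\eta=1$ and put $\chi(t)=\det(\Sigma_H+tI)$. The function $q(t)=\chi(t)\beta(t)^Tu$ is a vector polynomial of degree less than $d$.

Expand $\beta(t)$ in powers of $1/t$. The coefficients of $q$ then arise from $\sigma^T\Sigma^mu$, $m<d$, by a triangular map with diagonal entries $\pm1$. Its other entries are, up to sign, coefficients of $\chi$, and so are bounded. The coefficient norm of $q$ is therefore comparable to $\|G^Tu\|$. By Lagrange interpolation, it is also comparable to the supremum of $\|q\|$ over $[1/2,1]$ or over $[0,1]$.

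Now $\chi\le2^d$ on $[1/2,1]$ and $\chi\ge\lambda^d$ on $[0,1]$. This proves both inequalities, and $s>0$ follows. Taking $u$ to be an eigenvector for $\lambda$ gives $s\le\|\sigma^Tu\|\le\lambda^{1/2}\|\Sigma^{1/2}\beta\|$, so $\xi$ is bounded below.

For $r=1$, write $\sigma^T\Sigma^j\sigma=\int x^{j+1}d\nu$, where $\nu$ is a measure on $(0,1]$ with bounded mass $\beta^T\Sigma\beta$. If $\int x\,d\nu=\|\sigma\|^2\asymp1$, Jensen's inequality shows that each fixed moment of $\nu$ has order $1$. The diagonal entries of $G^T\Sigma G$ then have order $1$, so $\lambda_{\min}(G^T\Sigma G)\asymp1/\rho$. If also $\lambda\asymp1$, then $s^2\asymp\lambda_{\min}(G^TG)\asymp1/\rho$. ∎

### A.2. Stochastic bounds

Put

$$
Z=\mathbf XH,\quad N=\mathbf XH_0,\quad A=Z^TZ,\quad K_0=NN^T,\quad K=\mathbf X\mathbf X^T=ZZ^T+K_0 .
$$

Let $P$ project onto $\operatorname{span}(Z)$, and let $U=(ZA^{-1/2},\mathbf Y)$. The matrix $A$ is invertible with probability tending to one; otherwise use its pseudoinverse.

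**Lemma 1.** *Scale $X$ so that $\ell=1$. Then:*

(a) *$\|\Sigma_H^{-1/2}A\Sigma_H^{-1/2}-I\|+\|P\mathbf E\|=O_p(n^{-1/2})$ and $\|U\|_F=O_p(1)$.*

(b) *$\Delta:=\|\hat\sigma-\sigma\|+\|(\hat\Sigma-\Sigma)H\Sigma_H^{-1/2}\|=O_p[\{(\eta+\kappa)/n\}^{1/2}]$.*

(c) *For $2\le j\le2d$ and $0\le m<d$,*

$$
\|U^TK_0U\|=O_p(\phi_\ell),\qquad \|U^TK_0^jU\|=O_p(\psi_\ell),\qquad \|\Sigma_0^{1/2}N^TK_0^mU\|^2=O_p(\psi_\ell).
$$

*Proof.* The sample cross-covariance of centered vectors $a$ and $b$ has Frobenius error $O_p\{n^{-1/2}(E\|a\|^4E\|b\|^4)^{1/4}\}$. Together with (A.1) and $\operatorname{cov}(X,\epsilon)=0$, this proves (a) and (b).

Let $\Gamma\ge0$ be a function of $\hat\Sigma_0=N^TN$. By C1, the rows of $N$ are exchangeable given $(U,\hat\Sigma_0)$. The conditional mean of $N\Gamma N^T$ is thus invariant under permutations, and it annihilates constant vectors. It is therefore a multiple of the centering projection. Since the columns of $U$ are centered,

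$$
E\big\{\operatorname{tr}(U^TN\Gamma N^TU)\mid U,\hat\Sigma_0\big\}=\|U\|_F^2\,\frac{\operatorname{tr}(\Gamma\hat\Sigma_0)}{n-1}.
\tag{A.3}
$$

Apply the conditional Markov inequality with $\Gamma=I$, $\Gamma=\hat\Sigma_0^{j-1}$ and $\Gamma=\hat\Sigma_0^m\Sigma_0\hat\Sigma_0^m$. We have $E\operatorname{tr}\hat\Sigma_0\le\kappa$, and $x^j\le x^2+x^{2d}$ for $x\ge0$. Von Neumann's trace inequality gives

$$
\operatorname{tr}(\Sigma_0\hat\Sigma_0^{2m+1})\le\operatorname{tr}\Sigma_0^{2m+2}+\operatorname{tr}\hat\Sigma_0^{2m+2}.
$$

These bounds prove (c). ∎

We will also use an identity. If an estimator has the form $\hat\beta=\mathbf X^T\alpha$, with residual $\hat R=\mathbf Y-\mathbf X\hat\beta$, then

$$
H_0^T\hat\beta=N^T\alpha,\qquad ZH^T(\hat\beta-\beta)=P\mathbf E-PK_0\alpha-P\hat R .
\tag{A.4}
$$

### A.3. Shifted equations

The weights $w_j$ are $J$-orthogonal. They lie in the row space of $\mathbf X$, where $\hat\Sigma$ is positive definite. Let

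$$
\theta_k=\min\{\|\mathbf Xw\|^2:w\in\mathcal W_k,\ \|w\|=1\}.
$$

For one right-hand side, collinearity of the residuals of shifted Krylov systems is classical; see [9]. Part (b) below rests on a matrix version of this property, with the greedy choice of $v_j$ controlling the matrix factor.

**Lemma 2.** *Suppose $k\ge1$ and $w_1,\dots,w_k$ are nonzero.*

(a) *Both $x_k$ and $\hat\beta_k$ have the form $\sum_{i\le k}w_ic_i^T$ with $\|c_i\|\le1/(\gamma\theta_k)$.*

(b) *For each $t>0$, there is a matrix $y$ with columns in $\mathcal W_k$ such that*

$$
\|\hat\sigma-(\hat\Sigma+tI)y\|\le(1+a)^k\|S_k\| .
$$

*Here $a=1/\gamma$ for NIPALS and $a=(t/\theta_k)^{1/2}/\gamma$ for SIMPLS.*

*Proof.* Fix $t\ge0$. For $0\le j\le k$, let $y_j=\sum_{i\le j}w_ic_{ij}^T$ be the unique matrix for which $T_j=\hat\sigma-(\hat\Sigma+tI)y_j$ is orthogonal to $J\mathcal W_j$.

Modulo $\hat\Sigma\mathcal W_j$, we have $\hat\sigma\equiv S_j$ and $w_i\equiv S_jv_i$ for $i\le j$. Thus $T_j\equiv S_j\Phi_j$, where

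$$
\Phi_j=I-t\sum_{i\le j}v_ic_{ij}^T .
$$

Both $T_j$ and $S_j\Phi_j$ are orthogonal to $J\mathcal W_j$. A vector $\hat\Sigma w$ with $w\in\mathcal W_j$ is orthogonal to $Jw$ only if $w=0$. Therefore $T_j=S_j\Phi_j$, and in particular

$$
\|T_{i-1}\|\le\|w_i\|\,\|\Phi_{i-1}\|/\gamma .
$$

For $i\le j$ and a unit vector $z$, put $w=(y_j-y_{i-1})z\in\mathcal W_j$. Then

$$
w^TJ(\hat\Sigma+tI)w=w^TJT_{i-1}z,\qquad c_{ij}^Tz=\frac{w_i^TJw}{w_i^TJw_i}.
$$

For NIPALS, the first identity gives $(\theta_k+t)\|w\|\le\|T_{i-1}\|$. Hence

$$
\|c_{ij}\|\le\frac{\|\Phi_{i-1}\|}{\gamma(\theta_k+t)} .
$$

For SIMPLS, it gives $\|\hat\Sigma w\|\le\|T_{i-1}\|$ and $t\|\mathbf Xw\|^2\le\|T_{i-1}\|^2$. Since $\|\mathbf Xw_i\|^2\ge\theta_k\|w_i\|^2$,

$$
\|c_{ij}\|\le\frac{\|\Phi_{i-1}\|}{\gamma\max\{\theta_k,(t\theta_k)^{1/2}\}} .
$$

At $t=0$ we have $y_k=x_k$ and $\Phi_j=I$, which proves (a) for $x_k$. For NIPALS, $\hat\beta_k=x_k$. For SIMPLS, the coefficient of $w_i$ in $\hat\beta_k$ is $w_i^T\hat\sigma/\|\mathbf Xw_i\|^2$. This equals $w_i^TS_{i-1}/\|\mathbf Xw_i\|^2$, which obeys the same bound.

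For $t>0$, we obtain $\|\Phi_j\|\le1+a\sum_{i<j}\|\Phi_i\|$. Hence $\|\Phi_k\|\le(1+a)^k$, proving (b). ∎

### A.4. Controlling the noise in the weights

Take $\lambda=1$ and put $\delta^2=\phi+\psi$. Let $\mathcal E_B$ be the event on which

$$
\Sigma_H/2\le A\le2\Sigma_H,\qquad \|U\|\le B,\qquad \|P\mathbf E\|\le Bn^{-1/2},
$$

and the three quantities in Lemma 1(c) are at most $B\phi$, $B\psi$ and $B\psi$. By choosing $B$ large, its probability can be made arbitrarily close to one for all large $n$. Constants $C$ below depend only on $B$, $d$, $\gamma$, $C_0$ and the constant in C4.

Call a matrix *$k$-regular* if it equals $\sum_{m=0}^kK_0^mUF_m$ with $\|F_m\|\le C$. On $\mathcal E_B$, if $\alpha$ is $(d-1)$-regular and $R$ is $d$-regular, then

$$
\|N^T\alpha\|\le C\delta,\qquad
\|K_0\alpha\|+\|\Sigma_0^{1/2}N^T\alpha\|\le C\psi^{1/2},\qquad
\|\alpha^TK_0R\|\le C\delta^2 .
\tag{A.5}
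$$

Write $R_k=\mathbf Y-\mathbf Xx_k$ and $\hat R_k=\mathbf Y-\mathbf X\hat\beta_k$. Note that $S_k=\mathbf X^TR_k$ and $w_j=\mathbf X^TR_{j-1}v_j$.

**Lemma 3.** *There is a constant $C_*$ with the following property. Suppose that $\mathcal E_B$ holds, $\delta\le1/C_*$, $0\le k\le d$, and $\|w_j\|\ge C_*\delta$ for $1\le j\le k$. Then:*

(a) *For $w=\sum_{j\le k}a_jw_j$, we have $\sum_j|a_j|\|w_j\|\le2\sqrt d\,\|\mathbf Xw\|$. In particular, $\theta_k\ge1/(4d)$ if $k\ge1$.*

(b) *$R_k$ and $\hat R_k$ are $k$-regular, and $\hat\beta_k=\mathbf X^T\alpha$ with $\alpha$ being $(d-1)$-regular.*

(c) *$V_k\le C(n^{-1/2}+\psi^{1/2}+\|P\hat R_k\|)$ and $\|P\hat R_k\|\le C\|S_k\|$.*

(d) *If $k=d$, then $\|\mathbf Xw\|\le2\|ZH^Tw\|$ on $\mathcal W_d$, and $H^T$ maps $\mathcal W_d$ onto $\mathbb R^d$. Moreover, $\|P\hat R_d\|\le C\delta^2/\hat s$, where $\hat s=\min_{j\le d}\|w_j\|$.*

*Proof.* We have $A\ge I/2$ and $\|PN\|^2\le B\phi$. If $\|H_0^Tw\|\le\|w\|/2$ and $C_*$ is large, then

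$$
\|\mathbf Xw\|\ge\|ZH^Tw\|-\|PN\|\|H_0^Tw\|\ge\|w\|/2 .
\tag{A.6}
$$

We prove (a) and (b) by induction on $k$. The case $k=0$ holds because $R_0=\hat R_0=\mathbf Y$. Suppose $R_j$ is $j$-regular for all $j<k$. By (A.5), for $j\le k$ and large $C_*$,

$$
\|H_0^Tw_j\|=\|N^TR_{j-1}v_j\|\le C\delta\le\|w_j\|/(2\sqrt d).
$$

For NIPALS the weights are orthogonal. Every $w=\sum a_jw_j$ then satisfies the premise of (A.6), and $\|\mathbf Xw\|^2\ge\frac14\sum a_j^2\|w_j\|^2$. For SIMPLS the vectors $\mathbf Xw_j$ are orthogonal, and applying (A.6) to each $w_j$ gives the same inequality. The Cauchy–Schwarz inequality yields (a).

Let $x$ be $x_k$ or $\hat\beta_k$. By (a) and Lemma 2(a), $x=\mathbf X^T\alpha$, where $\alpha=\sum_{j\le k}R_{j-1}v_jc_j^T$ is $(k-1)$-regular. Also,

$$
\mathbf Y-\mathbf Xx=U\begin{pmatrix}-A^{1/2}H^Tx\\ I\end{pmatrix}-K_0\alpha,
\qquad
\|A^{1/2}H^Tx\|\le\|\mathbf Xx\|+\|K_0\alpha\| .
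$$

So (b) follows once $\|\mathbf Xx\|\le C$. For a least squares fit, $\|\mathbf Xx\|\le\|\mathbf Y\|$. For the SIMPLS matrix $x_k$, $\hat\Sigma x_k$ is an orthogonal projection of $\hat\sigma$. Therefore, by C4,

$$
\|\mathbf Xx_k\|\le\theta_k^{-1/2}\|\hat\sigma\|\le C(\|Z\|\|\mathbf Y\|+\|N^T\mathbf Y\|)\le C .
$$

The regularity constants at each step depend on the earlier ones and on the bound $1/(4d)$, but not on $C_*$. Thus $C_*$ can be fixed after all $d$ steps.

The first bound in (c) follows from (A.4) and (A.5). Frobenius and operator norms are comparable here because $\hat\beta_k-\beta$ has rank at most $2d$. For the second, let $P_k$ project onto $\mathbf X\mathcal W_k$, so that $\hat R_k=R_k-P_kR_k$. Since $\mathbf X^TR_k=S_k$, we have $\|PR_k\|\le\sqrt2\|S_k\|$ and $\|P_kR_k\|\le2\sqrt d\,\|S_k\|$.

For (d), let $w=\sum a_jw_j$. By (A.5), $\|NH_0^Tw_j\|=\|K_0R_{j-1}v_j\|\le C\delta$. Part (a) then gives $\|NH_0^Tw\|\le\|\mathbf Xw\|/2$ for large $C_*$, and so $\|\mathbf Xw\|\le2\|ZH^Tw\|$. Thus $H^T$ is injective on the $d$-dimensional space $\mathcal W_d$, and hence onto.

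The normal equations $(\mathbf Xw_j)^T\hat R_d=0$ can be written as

$$
(ZH^Tw_j)^T\hat R_d=-v_j^TR_{j-1}^TK_0\hat R_d .
\tag{A.7}
$$

By (A.5) and (a),

$$
\|(ZH^Tw)^T\hat R_d\|\le C\delta^2\sum_j|a_j|\le C\delta^2\|ZH^Tw\|/\hat s .
$$

The vectors $ZH^Tw$ fill $\operatorname{span}(Z)$, which proves the last claim. ∎

### A.5. Proof of Theorem 1

Take $\lambda=1$, so that $s^2=1/\xi=O(1)$. Condition (5.1) and Lemma 1(b) give $\delta=o(s)$ and $\Delta=o_p(s)$. We show by induction that $\|w_j\|\ge cs$ for all $j\le d$, on $\mathcal E_B$ apart from an event of vanishing probability.

Suppose this holds for $j\le k$, where $0\le k<d$. For large $n$, Lemma 3(a) applies. For each $0<t\le\eta$, Lemma 2(b) and C4 then provide $y$ with columns in $\mathcal W_k$ such that $T=\hat\sigma-(\hat\Sigma+tI)y$ satisfies $\|T\|\le C\|S_k\|$. For $k=0$, take $y=0$. The constant $C$ does not depend on $c$. Now

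$$
(\hat\Sigma+tI)\{\beta(t)-y\}=(\hat\Sigma-\Sigma)\beta(t)+\sigma-\hat\sigma+T .
$$

The columns of $\beta(t)$ lie in $\mathcal H$, and $\|\Sigma^{1/2}\beta(t)\|\le\|\Sigma^{1/2}\beta\|\le C$. Therefore

$$
t\|\beta(t)-y\|\le C(\Delta+\|S_k\|).
$$

Because $k<d$, some unit vector $u\in\mathcal H$ is orthogonal to $\mathcal W_k$. It satisfies $y^Tu=0$ for every $t$, so

$$
s\le\sup_{0<t\le\eta}t\|\beta(t)^Tu\|\le C(\Delta+\|S_k\|).
$$

Once $C\Delta\le s/2$, we get $\|w_{k+1}\|\ge\gamma\|S_k\|\ge\gamma s/(2C)$. This closes the induction with $c=\gamma/(2C)$.

Lemma 3(c) and (d) now give

$$
V_d\le C\{n^{-1/2}+\psi^{1/2}+(\phi+\psi)/s\}.
$$

Finally, $\phi/s=\xi^{1/2}\phi$ and $\psi/s=(\xi\psi)^{1/2}\psi^{1/2}=o(\psi^{1/2})$. ∎

### A.6. Proof of Theorem 2

Take $\lambda=1$ and $\psi=\phi^2+\omega$. Theorem 1 gives the upper bound and $V_d=o_p(1)$. Its proof shows that Lemma 3 applies with $k=d$, outside events of arbitrarily small probability. By (A.2), $\|K_0\|=O_p(\|\Sigma_0\|+\phi)=o_p(1)$.

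Work in an eigenbasis of $\Sigma_0$, with eigenvalues $\mu_i$. Given $U$, the columns of $U^TN$ are independent $N(0,\mu_iU^TU/n)$ vectors. A variance calculation gives

$$
U^TK_0U=\phi\big[U^TU+O_p\{(\omega/(n\phi^2))^{1/2}\}\big],
\tag{A.8}
$$

$$
U^TN\Sigma_0N^TU=\omega\big[U^TU+O_p\{\|\Sigma_0\|(n\omega)^{-1/2}\}\big].
\tag{A.9}
$$

Put $\tau=n^{-1}+\xi\phi^2+\omega$. It suffices to prove the lower bound along subsequences, and it is trivial if $\tau=O(n^{-1}+\phi^2)$. Two cases remain.

*Case 1: $\tau=O(\omega)$ and $n\omega\to\infty$.* Write $\hat\beta_d=\mathbf X^T\alpha$, with $\alpha=\sum_{m<d}K_0^mUF_m$ as in Lemma 3(b). For $m\ge1$,

$$
\operatorname{tr}(\Sigma_0\hat\Sigma_0^{2m+1})\le\|K_0\|^{2m}\operatorname{tr}(\Sigma_0\hat\Sigma_0)=o_p(n\omega).
$$

By (A.3), these terms contribute $o_p(\omega^{1/2})$ to $\Sigma_0^{1/2}N^T\alpha$. So (A.9) yields

$$
V_d\ge\|\Sigma_0^{1/2}N^T\alpha\|\ge\omega^{1/2}\{\|UF_0\|-o_p(1)\}.
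$$

Also, $Z^TUF_0=H^T\hat\beta_d+o_p(1)=H^T\beta+o_p(1)$. Here $\|Z\|=O_p(1)$, and $\|H^T\beta\|$ is bounded away from zero. Hence $1/\|UF_0\|=O_p(1)$, as required.

*Case 2: $n^{-1}+\phi^2+\omega=o(\xi\phi^2)$.* We first show that $\hat s=O_p(s)$. Let $u$ attain the minimum defining $s$. Proposition 2 gives $\|u^T\Sigma^m\sigma\|=O(s)$ for $m<d$. Since $\|\hat\Sigma\|=O_p(1)$,

$$
\hat\Sigma^m\hat\sigma-\Sigma^m\sigma=\hat\Sigma^m(\hat\sigma-\sigma)+\sum_{i<m}\hat\Sigma^i(\hat\Sigma-\Sigma)\Sigma^{m-1-i}\sigma=O_p(\Delta)=o_p(s).
$$

Lemma 2(a) and induction give $w_j=\sum_{m<j}\hat\Sigma^m\hat\sigma g_{jm}$ with $\|g_{jm}\|=O_p(1)$. Thus $u^Tw_j=O_p(s)$.

By Lemma 3(d), some $w=\sum a_jw_j$ has $H^Tw=H^Tu$ and $\|\mathbf Xw\|=O_p(1)$. Lemma 3(a) gives $\sum|a_j|=O_p(1/\hat s)$. Therefore $1=u^Tw=O_p(s/\hat s)$, as claimed.

In this case $\omega/(n\phi^2)=o(\xi/n)\to0$, so (A.8) gives $U^TK_0U=\phi\{U^TU+o_p(1)\}$. For $i\ge2$,

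$$
\|U^TK_0^iU\|\le\|K_0\|^{i-1}\|U^TK_0U\|=o_p(\phi).
$$

Regularity therefore gives, for each $j\le d$,

$$
R_{j-1}^TK_0\hat R_d=\phi\{R_{j-1}^T\hat R_d+o_p(1)\}.
$$

The normal equations give $R_{j-1}^T\hat R_d=\hat R_d^T\hat R_d$. Since $\hat R_d=\mathbf E+o_p(1)$, this equals $\operatorname{var}(\epsilon)+o_p(1)$.

Choose $j$ with $\|w_j\|=\hat s$ in (A.7). With probability tending to one, the right side has norm at least $c\phi$. The left side has norm at most $\|Z\|\,\hat s\,\|P\hat R_d\|$. Hence $\xi^{1/2}\phi=O_p(\|P\hat R_d\|)$.

In (A.4), $\|P\mathbf E\|+\|K_0\alpha\|=O_p(n^{-1/2}+\psi^{1/2})=o_p(\xi^{1/2}\phi)$. It follows that $\xi\phi^2=O_p(V_d^2)$.

The final assertion of the theorem is immediate from the main one. ∎

### A.7. Proof of Proposition 3

Here $\Sigma_H=I_2$, $s=2b/3$ and $\psi\asymp\phi^2$, which gives the claims about $\xi$.

Let $z_1,z_2$ and $e_1,e_2$ be the columns of $Z$ and $\mathbf E$, and put $L=(z_1,z_2,e_1,e_2)$. By (A.2) and the calculation behind (A.8),

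$$
L^TL=\operatorname{diag}(1,1,1,\tfrac14)+O_p(n^{-1/2}),\quad
L^TK_0L=\phi\{L^TL+O_p(n^{-1/2})\},\quad
\|K_0\|=O_p(\phi).
$$

Thus $S_0^TS_0=\mathbf Y^TK\mathbf Y=\operatorname{diag}(1,b^2)+O_p(\phi)$. Up to sign, $v_1=(1,0)^T+O_p(\phi)$, and the first score is $t_1=K\mathbf Yv_1=z_1+O_p(\phi)$.

We have $R_1=\mathbf Y-t_1c^T$, where $c^T=t_1^T\mathbf Y/\|t_1\|^2$ for NIPALS and $c^T=t_1^TK\mathbf Y/(t_1^TKt_1)$ for SIMPLS. Both equal $(1,0)+O_p(\phi)$. Therefore

$$
R_1=(e_1,\ bz_2+e_2)+O_p(\phi),\qquad Z^TR_1=\operatorname{diag}(0,b)+O_p(\phi).
$$

It follows that

$$
\phi^{-1}S_1^TS_1=\phi^{-1}R_1^TKR_1=\operatorname{diag}(1,\tfrac14+b^2/\phi)+O_p(b).
$$

Since $b^2/\phi\to0$, we get $v_2=(1,0)^T+O_p(b)$ up to sign. Hence $R_1v_2=e_1+o_p(1)$ and $Z^TR_1v_2=O_p(b^2+\phi)=O_p(\phi)$. The second score $t_2=KR_1v_2$ then satisfies

$$
\|t_2\|=O_p(\phi),\qquad e_1^Tt_2=\phi\{1+o_p(1)\}.
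$$

With $P_2$ the projection onto the two scores, this shows that $1/\|P_2e_1\|=O_p(1)$.

The first column of $\mathbf X(\hat\beta_2-\beta)$ is $P_2e_1-(I-P_2)z_1$, whose norm is at least $\|P_2e_1\|$. Since $p=n+2$, (A.2) gives $\|\mathbf X\Sigma^{-1/2}\|=O_p(1)$. Thus $1/V_2=O_p(1)$. ∎

### A.8. Proof of Theorem 3

Take $\eta=1$ and write $\psi$ for $\psi_\eta$. Since $\rho\ge1$, we have $\psi\to0$. We use regularity as in Section A.4, now with $O_p(1)$ coefficients. The middle bound of (A.5) remains valid in probability by Lemma 1.

Because $\|A\|=O_p(1)$, induction on $K^j\mathbf Y=ZZ^TK^{j-1}\mathbf Y+K_0K^{j-1}\mathbf Y$ shows that, for $j\le d$, the vector $K^j\mathbf Y$ is $j$-regular and

$$
K^j\mathbf Y=(ZZ^T)^j\mathbf Y+O_p(\psi^{1/2}).
$$

Let $\hat G=(\hat\sigma,\dots,\hat\Sigma^{d-1}\hat\sigma)=\mathbf X^T(\mathbf Y,\dots,K^{d-1}\mathbf Y)$. The errors $A-\Sigma_H$ and $Z^T\mathbf Y-H^T\sigma$ are $O_p(n^{-1/2})$. Therefore

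$$
\mathbf X\hat G=ZH^TG+O_p(n^{-1/2}+\psi^{1/2}),\qquad (I-P)\mathbf X\hat G=O_p(\psi^{1/2}).
$$

By Proposition 2 and $\rho(n^{-1}+\psi)\to0$, the smallest singular value of $\mathbf X\hat G$ is at least $c\rho^{-1/2}$ with probability tending to one. This has two consequences.

First, $\hat\beta_d=\hat Gg$ with $\|g\|=O_p(\rho^{1/2})$. So $\hat\beta_d=\mathbf X^T\alpha$, where $\rho^{-1/2}\alpha$ is $(d-1)$-regular, and

$$
\|K_0\alpha\|+\|\Sigma_0^{1/2}N^T\alpha\|=O_p\{(\rho\psi)^{1/2}\}.
$$

Second, the projection $P_d$ onto $\operatorname{span}(\mathbf X\hat G)$ has the same rank as $P$. Hence $\|P_d-P\|=\|(I-P)P_d\|=O_p\{(\rho\psi)^{1/2}\}$. The same order holds for $P\hat R_d=P(I-P_d)\mathbf Y$.

Identity (A.4) gives the general bound. Cases I and II follow from parts (i) and (ii) of Proposition 1. ∎

### A.9. Proof of Theorem 4

Take $\lambda=1$ and work on $\mathcal E_B$. Let $k\le d$ be the largest integer such that $\|w_j\|\ge C_*\delta$ for all $1\le j\le k$.

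If $k<d$, then $\|S_k\|\le C_*\delta/\gamma$. If $k=d$, then $\delta^2/\hat s\le\delta/C_*$. In either case Lemma 3 gives $V_k\le C(n^{-1/2}+\delta)$. Hence

$$
\min_{k\le d}V_k^2=O_p(n^{-1}+\phi+\psi).
$$

Now condition on the training sample, and put $\mathbf E'=\mathbf Y'-\mathbf X'\beta$. Chebyshev's inequality and (A.1) give, simultaneously for the finitely many $k\le\bar k$,

$$
\|\mathbf Y'-\mathbf X'\hat\beta_k\|_F^2-\|\mathbf E'\|_F^2=V_k^2\{1+O_p(n^{-1/2})\}+O_p(V_kn^{-1/2}).
$$

Comparing $\hat k$ with the minimizer of $V_k$ gives $V_{\hat k}^2=O_p(\min_kV_k^2+n^{-1})$. If $\kappa=O(\lambda)$, then $\phi+\psi=O(n^{-1})$ by Proposition 1(i). ∎
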